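# One Probe per Link: The Price of Decentralization in Rate and Channel Selection

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how $N$ users learn an assignment to $K$ channels, $N\le K\le 2N$, and a choice among $R$ rates, from ACK/NACK and collision feedback. Links are steep: each decodes packets up to an unknown rate and not above it. Halving the rate set on every link takes about $K\log R$ rounds. We prove that in large networks the factor $\log R$ is precisely the cost of having no controller. A polynomial-time controller finds a near-optimal allocation in $(1+o(1))K$ rounds, which is one probe per link, for every $R$. On lossless links, $(1+o(1))NK$ packets even suffice for the exact optimum. Decentralized users need $\Theta(K\log R)$ rounds to reach an accuracy of one rate step, however they signal through collisions. The minimax regret separates too: it is $\Theta(NK)$ with a controller and $\Omega(NK\log\log R)$ without one, and the latter bound is attained over a polynomial range of horizons.**

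***Index Terms*—Rate adaptation, multi-player bandits, decentralized algorithms, threshold queries, lower bounds.**

## I. Introduction

A radio in a shared band makes two choices for each packet: a channel and a transmission rate. It learns only whether the packet arrived or collided. Since a channel can be good for one user and poor for another, the best allocation is a maximum-weight matching whose $NK$ weights are hidden behind such answers.

Javanmardi, Qureshi and Tekin [1] cast this as a multi-player multi-armed bandit (MPMAB) problem. Their users hop orthogonally over the channels and halve the rate set on each one, so that the cost of exploration should grow only logarithmically in $R$. This aim requires structure, since the hardness parameter $H_{\max}$ in their bound is itself at least $R$. Halving achieves the aim on *steep* links, which model a good code on a quasi-static channel. There it becomes binary search and takes about $K\log R$ rounds.

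Is this search necessary? A single user can avoid it by testing each channel against the best rate found so far. In a network, the rate that makes a link worth using depends on the channel prices at the optimum. These prices can be changed by a few links that have not yet been examined.

We show that a controller can nevertheless choose almost all the decisive test rates in advance, from a vanishing fraction of the links. Decentralized users cannot benefit from this, because being told which rates to test costs them as much as searching.

Our contributions are as follows.

- We give an algorithm with which a controller learns a near-optimal allocation in $(1+o(1))K$ rounds. A variant finds the exact optimum with $(1+o(1))NK$ packets. The constant 1 is optimal for packets, and for rounds as the permitted error tends to zero.
- We prove that decentralized users need $\Omega(K\log R)$ rounds and incur regret $\Omega(NK\log\log R)$, even with identities and shared randomness.
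- We match the order of these bounds with anonymous users who do not know $N$. For regret, the match holds for horizons up to $K^{1.01}$.

Section II reviews earlier work, and Section III states the model. Section IV presents the algorithm, and Section V proves the upper and lower bounds. Section VI treats the exact optimum, and Section VII concludes.

## II. Related Work

Bandit methods for choosing the rate and channel of one user were developed in [2], [3]. Recent work treats centralized multi-user beam and rate selection [4]. Two other lines of research bear on our question.

1) *Decentralized MPMAB.* The algorithm of [1] builds on Game of Thrones [5]. Following the use of collisions as messages in [6], decentralized algorithms reached the centralized asymptotic regret for homogeneous users [7]. For heterogeneous users they reached its order up to logarithmic factors [8]; see the survey [9]. These results allow coordination costs polynomial in $N$ and $K$, so they do not conflict with ours. Separations are known when communication is impossible [10]. We know of no earlier separation by an unbounded factor in the standard model with collision feedback.

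2) *Optimization from threshold answers.* The maximum of $K$ integers in $[R]$ can be found with $O(K+\log R)$ threshold queries [11]. One lossless link is equivalent to posted pricing for a fixed valuation, which has doubly logarithmic regret [12]. Threshold queries for matching were studied in [13], with the agents' rankings given. Without rankings, we know of no earlier worst-case bound of smaller order than binary search on every link.

We borrow several tools. Solving a sample and then adding violated constraints goes back to Clarkson [14]; see [15] for matching. Lemma 2 is the auction analysis of [16], and Lemma 5 is the cutting-plane approach of [17]. The nuclear norm is a standard relaxation of rank [18]. Our first lemma is close in spirit to the use of regularity for matching in [19], and our lower bound echoes the principle that efficient allocation must reveal prices [20]. The main new step is to choose *one* test per link that serves *all* plausible prices at once.

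TABLE I
Worst-case costs for lossless links and evenly spaced rates, with $R$ between a large constant and $K^{1/200}$

| Cost | Search every link | Controller (this work) | No controller (this work) |
|---|---|---|---|
| Rounds to accuracy $1/R$ | $O(K\log R)$ | at most $(1+o(1))K$ | $\Theta(K\log R)$ |
| Packets to the exact optimum | $O(NK\log R)$ | $(1+o(1))NK$ | $\Theta(NK\log R)$ |
| Regret, $NR^2\le T\le K^{1.01}$ | $O(NK\log R)$ | $\Theta(NK)$ | $\Theta(NK\log\log R)$ |

## III. Problem Formulation

### A. Rate and Channel Selection on Steep Links

There are $N$ users and $K$ channels, with $N\le K\le 2N$. The rate set $\mathcal R$ consists of $0<\gamma_1<\dots<\gamma_R=1$, where $R\ge2$. It is *evenly spaced* if $\gamma_r=r/R$.

Rounds are synchronized. In each round a user sends a packet on one channel at one rate, or stays silent (the virtual channel of [1]). Users on the same channel all observe a collision and earn nothing. A lone sender observes an ACK and earns her rate, or observes a NACK and earns nothing. A silent user observes nothing.

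Each *link* $e=(n,c)$ has an unknown capacity $w_e\in\mathcal R\cup\{0\}$. A collision-free packet at a rate above $w_e$ always fails. At any other rate it succeeds independently, with a fixed probability of at least $1-\alpha$, where $\alpha\le1/2$. Links are *lossless* if $\alpha=0$. The capacities are arbitrary, and the optimum need not be unique.

A *controller* sees all feedback and dictates all actions. In a *decentralized* policy, each user sees only her own feedback. Our decentralized algorithms know only $K$, $\mathcal R$ and the round number. Our lower bounds also allow identities, knowledge of $N$ and $T$, and shared randomness.

### B. Definition of the Regret

Let $J(\mathbf a)$ be the expected total reward of an action profile $\mathbf a$, and let $J^*$ be its maximum. We call $J^*-J(\mathbf a)$ the *shortfall*. The regret is
$$\mathrm{Reg}(T):=\mathbb E\sum_{t=1}^T\big(J^*-J(\mathbf a(t))\big).$$

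A *training policy* ends with each user naming an action. It is *$\varepsilon$-accurate* if the named profile has expected shortfall at most $\varepsilon N$ on every instance.

Throughout, $\log$ has base 2, $K$ is sufficiently large, and implied constants are absolute. We put $\kappa:=K^{1/100}$.

## IV. The Learning Algorithm

One-Probe Assignment Learning (OPAL) takes an integer resolution $2\le Q\le\kappa$. Its parameters are
$$p:=\kappa^{-3},\qquad d:=\lceil 2pK\rceil,\qquad \eta:=\kappa^{-12}.$$

The *level* of link $e$ is $x_e:=\lfloor Qw_e\rfloor$. A *probe at level* $j\in[Q]$ is a packet at the smallest rate that is at least $j/Q$. It can succeed if and only if $x_e\ge j$.

To *measure* a link is to find $x_e$ by binary search, repeating each probe $\lceil5\log K\rceil$ times. This takes $O(\log^2K)$ probes, and each search step errs with probability at most $K^{-5}$.

A *potential* $y$ gives a nonnegative integer $u_n$ to each user and a nonnegative integer price $v_c$ to each channel. Write $y_{(n,c)}:=u_n+v_c$ and $|y|:=\sum_n u_n+\sum_c v_c$. The potential *covers* a set $F$ of links if $y_e\ge x_e$ on $F$. For a matching $M$, write $x(M):=\sum_{e\in M}x_e$.

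**Algorithm 1: OPAL**

1. Put each link in $S$ independently with probability $p$. Abort if some user or channel meets more than $d$ links of $S$. Measure $S$ and set $F:=S$.
2. Compute the test levels $\tau_e\in[Q+1]$ of Section IV-A.
3. *Sweep.* For $t=1,\dots,K$, user $n$ probes channel $n+t \pmod K$ at that link's test level. She is silent if the level is $Q+1$. Let $A$ be the set of acknowledged links.
4. For $i=1,\dots,Q$:
   - Run the auction of Section IV-B on $F$, obtaining $M_i$ and $y^i$.
   - Set $D_i:=A\cup\{e:\tau_e>y^i_e+1\}$. Call a user or channel *heavy* if it meets more than $d$ links of $D_i$.
   - Measure the links of $D_i$ with no heavy endpoint, and add them to $F$.
5. Output the $M_i$ of largest weight, each link using the probe rate of its level. Give the remaining users distinct free channels at rate $\gamma_1$.

### A. Choosing the Test Levels

Split the users into $\lfloor\sqrt N\rfloor$ nearly equal groups, and do the same for the channels. This divides the link matrix into at most $N$ *blocks*, with sides $\Theta(\sqrt K)$.

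For each block $B$ and level $j\in[Q]$, consider the convex set
$$\mathcal X_{B,j}:=\Big\{X\in[0,1]^B:\ \|X\|_*\le\sqrt{Q|B|},\ \ X_e=0\text{ whenever }e\in S\text{ and }x_e\ge j\Big\},$$
where $\|\cdot\|_*$ is the nuclear norm. On this set, maximize
$$f(X):=\sum_{e\in B}\ln(X_e+\eta)$$
to within an additive error $\eta|B|$. The ellipsoid method does so in polynomial time. Call the result $X^j$, and set
$$\tau_e:=\min\{j:X^j_e\ge\eta\},$$
with $\tau_e:=Q+1$ if there is no such $j$.

A positive entry $X^j_e$ is a prediction that $e$ fails at level $j$. The norm constraint makes these predictions reliable outside the sample. The logarithm forces the solution to include almost every prediction made by any potential that covers the sample.

### B. Auction

Start with zero prices and no assignments. At all times let
$$u_n:=\max\Big(0,\ \max_{c:(n,c)\in F}(x_{(n,c)}-v_c)\Big).$$
A user is *active* if she is unassigned and $u_n>0$. She then *demands* the links that attain the maximum.

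In each step, choose a maximal matching among the demanded links. Each matched user takes her channel and evicts its holder, if any, and the price of that channel rises by one. After $2Q^2$ steps, return the assignment $M$ and the potential $y=(u,v)$.

## V. Regret and Training Time Analysis

### A. Preliminaries

We use the following standard results.

- *König:* a bipartite graph of maximum degree $d$ splits into $d$ matchings, in polynomial time.
- *Egerváry:* the maximum of $x(M)$ over matchings in $F$ equals the minimum of $|y|$ over potentials covering $F$. The same holds for real nonnegative potentials.
- *Matrix Bernstein* [21]: let $Z_i$ be independent centered matrices with both sides at most $\ell$ and $\|Z_i\|\le a$. If $\sum\mathbb EZ_iZ_i^\top$ and $\sum\mathbb EZ_i^\top Z_i$ have norm at most $v$, then $\Pr(\|\sum Z_i\|\ge t)\le2\ell\exp(-t^2/(2v+2at/3))$.
- *Luby* [22]: in a graph with at most $K^2$ edges, repeatedly draw random $O(\log K)$-bit edge priorities, select the edges that beat all adjacent ones, and delete their endpoints. With probability at least $1-K^{-5}$, this gives a maximal matching in $O(\log K)$ steps.
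- *Batcher* [23]: a fixed network with $O(\log^2 n)$ layers of disjoint comparisons sorts $n$ items.
- *Grünbaum* [24]: a closed half-space containing the centroid of a convex body contains at least a fraction $1/\mathrm e$ of its volume.

The lower bounds use the following *hard prior* on lossless instances with evenly spaced rates and $R\ge20$. All its variables are independent.

Each channel $c\le N$ has a base rate $b_c$, uniform among the rates in $[1/2,3/4]$. There are at least $R/5$ such rates. Each user $n$ has a special channel $s_n$, uniform in $[N]$. She also has a bonus $h_n\in[0,1/4]$, a multiple of $1/R$ with $\Pr(h_n=0)=3/4$. Set
$$w_{(n,c)}:=b_c+h_n\mathbb 1(c=s_n)\quad(c\le N),\qquad w_{(n,c)}:=0\quad(c>N).$$

Call $n$ *alone* if no other user with a positive bonus has the same special channel. A packet *$\Delta$-tests* channel $c\le N$ if it is sent on $c$ at a rate in $(b_c,b_c+\Delta]$.

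The optimum earns $b_c$ plus the largest bonus on $c$, simultaneously for all $c\le N$. Comparing channel by channel gives two bounds for every profile:
$$\text{shortfall}\ \ge\ \tfrac12\,\#\{\text{users without an ACK}\},\tag{1}$$
$$\text{shortfall}\ \ge\ \sum_n h_n\,\mathbb 1(n\text{ is alone and does not }h_n\text{-test }s_n).\tag{2}$$

### B. Main Results

**Theorem 1.** *For every rate set, a controller runs OPAL in polynomial time and at most $K+K/\kappa$ rounds. Its output is $(5/Q+2\alpha)$-accurate.*

**Theorem 2.** *There are constants $c_0,R_0>0$ such that the following hold for lossless links and evenly spaced rates.*

*(i) Let $\varepsilon\ge0$ and $\rho:=\min(R,1/\varepsilon)\ge R_0$. Every $\varepsilon$-accurate decentralized training policy sends at least $c_0N^2\log\rho$ packets in expectation on some instance. In particular, it takes at least $c_0N\log\rho$ rounds in expectation.*

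*(ii) If $R\ge R_0$ and $T\ge NR^2$, every decentralized policy has $\mathrm{Reg}(T)\ge c_0N^2\log\log R$ on some instance.*

**Theorem 3.** *For every rate set, decentralized users can achieve each of the following.*

*(i) Accuracy $5/Q+2\alpha$ in $O(K\log\min(Q,R))$ expected rounds.*

*(ii) On lossless links, $\mathrm{Reg}(T)=O(NK\log\log R)$ for $R\ge4$ and $T\le K^{1.01}$.*

*(iii) On lossless links, the exact optimum with $O(NK\log R)$ expected packets.*

### C. Facts and Lemmas for the Analysis

Proofs of the following statements are in the appendices.

**Fact 1.** *On lossless links, in the worst case, an $\varepsilon$-accurate controller needs at least $(1-2\sqrt\varepsilon)K-1$ expected rounds. A controller that always finds the optimum needs at least $N(K-1)$ packets. Every controller has worst-case regret $\Omega(NK)$ for $T\ge K$.*

**Lemma 1.** *Suppose $S$ is measured correctly. With probability at least $1-K^{-2}$ over $S$, every block $B$ satisfies:*

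*(a) at most $\kappa^{-9}|B|/2$ of its links have $x_e\ge\tau_e$;*

*(b) for every potential $y$ covering $S$, at most $\kappa^{-9}|B|/2$ of its links have $\tau_e>y_e+1$.*

Thus almost every sweep probe fails. Whatever potential emerges later, these same failures certify almost all of its constraints, apart from random packet losses.

**Lemma 2.** *The auction returns a matching $M\subseteq F$ and a potential $y$ covering $F$, with $|y|\le x(M)+2N$.*

For the next lemma, fix a decentralized policy and the hard prior. Call all the policy's randomness the *seed*. The *shadow run* of user $n$ is the run with $h_n$ replaced by zero and everything else unchanged. It is independent of $(s_n,h_n)$.

A *record* of user $n$ is a string over $\{\text{ACK},\text{NACK},\text{collision}\}$, of one of two kinds.

- Her *$t$-round record* lists her feedback in the first $t$ rounds, with silence written as ACK.
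- Her *training record* lists the outcomes of her training packets. We treat the action she names as one more packet and append a NACK for it.

Given the seed, a record determines all the packets it describes. Let $\lambda(\omega)$ be the number of symbols other than ACK in a record $\omega$.

**Lemma 3.** *Let $\Delta$ be a possible positive bonus. Let $\Omega$ be a set of records of one kind with*
$$(5\Delta)^{N/2}\sum_{\omega\in\Omega}2^{\lambda(\omega)}\le\frac1{16}.\tag{3}$$
*Let $\pi_n$ be the probability that the shadow record of user $n$ lies outside $\Omega$. Given $h_n=\Delta$, with probability at least $3/16-\pi_n$, she is alone and none of her recorded packets $\Delta$-tests $s_n$.*

**Lemma 4.** *In $O(K)$ expected rounds, the users obtain distinct home channels, and all learn the set of home channels. Afterwards:*

*(a) a publicly known pattern of one-bit messages, with each user involved in at most $D$ of them, takes $O(D)$ rounds;*

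*(b) any pattern of $O(\log K)$-bit words takes $O(D\log^3K)$ rounds, provided each user sends and receives at most $D\le K$ words and knows how many she will receive;*

*(c) a set of links of maximum degree $d$, each known to its user, can be measured in $O(d\log^2K)$ rounds, with additional failure probability $O(K^{-3})$.*

### D. Proof of Theorem 1

OPAL measures $Q+1$ sets of links, each of maximum degree at most $d$. By König's theorem this takes $O(Qd\log^2K)$ rounds, which is at most $K/\kappa$. The sweep adds $K$ rounds.

With probability $1-O(K^{-2})$, there is no abort (by a Chernoff bound), all measurements are correct, and Lemma 1 holds. Assume this event. Each $y^i$ covers $S$, so $|D_i|\le\kappa^{-9}NK$. Each iteration therefore has at most $2|D_i|/d\le N\kappa^{-6}$ heavy users and channels.

Let $M^*$ be the matching of the collision-free senders in an optimal profile. Then $J^*\le(x(M^*)+N)/Q$. Call $e\in M^*$ *masked* if $x_e\ge\tau_e$ but its sweep probe failed. The number $Z$ of masked links has expectation at most $\alpha N$.

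Suppose $e\in M^*$ is not masked and $x_e>y^i_e$. Either $e\in A$, or $\tau_e>x_e\ge y^i_e+1$. In both cases $e\in D_i$. Hence $e$ has a heavy endpoint in iteration $i$, or it enters $F$ and is covered in all later iterations.

Let $V_i$ count the links of $M^*$ not covered by $y^i$. Since $M^*$ is a matching, the preceding argument gives
$$\sum_{i=1}^QV_i\le N+QN\kappa^{-6}+QZ.$$
By Lemma 2,
$$x(M_i)+2N\ \ge\ |y^i|\ \ge\ \sum_{e\in M^*}y_e^i\ \ge\ x(M^*)-QV_i.$$
Averaging over $i$ yields $\max_ix(M_i)\ge x(M^*)-3N-QN\kappa^{-6}-QZ$.

The output earns at least $\max_ix(M_i)/Q-\alpha N$. Its shortfall is therefore at most
$$4N/Q+N\kappa^{-6}+Z+\alpha N.\tag{4}$$
Taking expectations and adding $O(N/K^2)$ for the excluded event proves the theorem. ∎

### E. Proof of Theorem 2

It suffices to prove the bounds on average over the hard prior.

*(i)* Let $\Delta$ be the least positive multiple of $1/R$ that is at least $32\varepsilon$. Then $\Delta\le33/\rho$. Give each user the bonus $\Delta$ with probability $1/4$.

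Let $\Omega$ consist of the training records of length at most
$$t:=\Big\lfloor\frac N4\log_5\frac1{5\Delta}\Big\rfloor.$$
In the sum in (3), the three symbols have weights $1,2,2$, so the sum is at most $2\cdot5^t$. The left side of (3) is then at most $2(5\Delta)^{N/4}$, which is at most $1/16$ for large $R_0$.

By (2) and Lemma 3,
$$\varepsilon N\ge\sum_n\frac\Delta4\Big(\frac3{16}-\pi_n\Big).$$
Since $\Delta\ge32\varepsilon$, this gives $\sum_n\pi_n\ge N/16$.

A record outside $\Omega$ contains at least $t$ training packets. The event $h_n=0$ has probability $3/4$, is independent of the shadow run, and makes the real run equal to it. The expected number of packets is thus at least $3Nt/64=\Omega(N^2\log\rho)$. Each round carries at most $N$ packets.

*(ii)* Put $m:=\lfloor\frac12\log\log R\rfloor$ and $t_0:=0$. For $i\in[m]$, put
$$a_i:=2^{m+i},\qquad t_i:=N4^{a_i}.$$
Then $a_i\le\log R$, so $t_i\le NR^2\le T$. Choose a multiple $\Delta_i$ of $1/R$ in $[2^{-a_i},2^{1-a_i}]$. Give each user the bonus $\Delta_i$ with probability $1/(4m)$, for each $i$.

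For a given user, let $\lambda_j$ count her NACKs and collisions in rounds $(t_{j-1},t_j]$. Put $W_i:=\sum_{j\le i}a_j\lambda_j$. Let $\Omega_i$ be the set of $t_i$-round records with $W_i\le a_iN/12$. Summing over all strings of length $t_i$ gives
$$\begin{aligned}\sum_{\omega\in\Omega_i}2^{\lambda(\omega)}&\le2^{a_iN/4}\sum_\omega2^{\lambda(\omega)-3W_i(\omega)}\le2^{a_iN/4}\prod_{j\le i}(1+4\cdot8^{-a_j})^{t_j}\\&\le2^{a_iN/4}\exp\Big(4N\sum_j2^{-a_j}\Big)\le2^{a_iN/4}\mathrm e^{N/2}.\end{aligned}$$
The left side of (3) is therefore at most $(10\mathrm e\,2^{-a_i/2})^{N/2}$, which is at most $1/16$ for large $R_0$. Let $\pi_{n,i}$ be the corresponding probabilities in Lemma 3. There are two cases.

Suppose first that $\sum_n\pi_{n,i}\le N/16$ for some $i$. Apply (2) in each of the first $t_i$ rounds. By Lemma 3, the regret is at least
$$t_i\cdot\frac{\Delta_i}{4m}\cdot\frac N8\ \ge\ \frac{N^22^{a_i}}{32m}\ \ge\ \frac{N^2m}{32}.$$

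Otherwise, in the shadow runs, $\sum_n\sum_i\mathbb E[W_i/a_i]\ge mN^2/192$. For every record,
$$\sum_i\frac{W_i}{a_i}=\sum_j\lambda_j\sum_{i\ge j}2^{j-i}\le2\sum_j\lambda_j.$$
So the users, each in her own shadow run, lose at least $mN^2/384$ packets in expectation. Passing to the real run costs a factor $3/4$, as in (i). By (1), the regret is at least $mN^2/1024$. ∎

### F. Proof of Theorem 3

*(i)* The users initialize by Lemma 4 and rank themselves by home channel. They then emulate OPAL on a fixed timetable. Each block has a different user as its *owner*, who stores its data and solves its convex programs. Each user is also the *clerk* of her own row and of at most two columns.

In an *exchange*, every owner trades one word with the clerk of each row and column of her block. By Lemma 4(a), this takes $O(\sqrt K\log K)$ rounds. A constant number of exchanges computes a sum, maximum or minimum along every row and column and reports it to the owners.

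These operations suffice for prices, demands, evictions, degrees in $D_i$, and each step of Luby's algorithm. The weights $x(M_i)$ are added and broadcast along a binary tree of users. One further maximal matching, between the leftover users and free channels, completes the output. All of this takes $O(Q^3\sqrt K\log^2K)=o(K)$ rounds.

Each user samples her own links. In Step 4, the owners tell the users which links to measure. In both steps, the users send the measured levels to the owners. Each such transfer involves $O(d)$ words per participant. For users this follows from the degree bounds. For owners it follows from a Chernoff bound on $|S\cap B|$ and from Lemma 1.

One exchange announces the word counts. Lemma 4(b) and (c) then give a total of $O(Qd\log^3K)=o(K)$ rounds for all transfers and measurements. If a load bound is exceeded, the excess words are dropped and we count the run as failed.

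The sweep takes $K$ rounds, and reporting its outcomes to the owners takes $O(K)$ more.

It remains to tell the users their test rates before the sweep. This is a public pattern with $O(K)$ symbols per participant, from an alphabet of size at most $\min(Q,R)+1$. It takes $O(K\log\min(Q,R))$ rounds.

The emulation fails with probability $O(1/K)$. Otherwise (4) holds, which proves (i).

*(ii)* Run the emulation in stages with resolutions $Q_i:=2^{2^i}$, $i=0,\dots,I$. Here $I$ is the first index with $Q_I\ge\min(R,\sqrt\kappa)$, so $Q_I\le\kappa$. Run one last stage with $Q_{I+1}:=\lfloor\kappa\rfloor$ and play its output thereafter.

There are $O(\log\log\min(R,K))$ stages. Since $T\le K\kappa$, failures contribute $o(K^2)$ to the regret. Otherwise, by (4), stage $i$ outputs a profile with shortfall at most $5N/Q_i$.

Stage 0 takes $O(K)$ rounds. So does every later stage, apart from delivering the test rates. We change that delivery as follows.

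In stage $i\ge1$, the alphabet has size at most $Q_{i-1}^2+1$. A test rate is therefore three digits in base $Q_{i-1}$. One exchange tells the owners which channels the users hold in the previous output, and everyone plays that output during the delivery.

Schedule the digits in $O(K)$ frames of $Q_{i-1}$ rounds, with disjoint sender-receiver pairs in each frame. A sender visits her receiver's channel once, in the round that encodes the digit. Each digit causes one collision and adds at most 2 to the regret. The delivery thus costs
$$O(KQ_{i-1})\cdot\frac{5N}{Q_{i-1}}+6NK=O(NK).$$
Every stage costs $O(NK)$, and the final output costs $O(TN/\kappa)=O(NK)$.

*(iii)* After initialization, the users hop orthogonally and find every capacity by binary search. They send the results to one user, who computes the optimum and returns the channel indices. Each bit costs at most two packets, since uninvolved users stay silent. ∎

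## VI. Learning the Exact Optimum

With unrestricted computation, one probe per link also suffices for the exact optimum.

**Theorem 4.** *Let the links be lossless and all rates be multiples of $1/\Gamma$, for an integer $\Gamma$ with $L:=\log(K\Gamma)\le\kappa^{1/8}$. A controller can always find an optimal profile, using $(1+O(1/L))NK$ packets in expectation. It can also achieve $\mathrm{Reg}(T)\le(2+O(1/L))NK$ for all $T$.*

Together with Theorem 2(ii), this extends the regret separation to every horizon $T\ge NR^2$.

In this section, levels are $x_e:=\Gamma w_e$, and a measurement takes at most $L$ packets. Fix an order of the links. A *separation query* presents a real potential $z$. Its answer is the first link with $x_e>z_e$, together with its level, or the statement that no such link exists.

**Lemma 5.** *There is a deterministic procedure that makes $O(KL)$ separation queries, after which the returned links contain a maximum-weight matching.*

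*Proof of Theorem 4.* We choose test levels that anticipate the whole run of this procedure.

The procedure has at most $\mathrm e^H$ answer sequences, for some $H=\Theta(KL^2)$. The *ceiling* of a sequence is the entrywise maximum of all level matrices that produce it. Let $U^*$ be the ceiling for the true instance. Then $U^*\ge x$, and $U^*$ does not depend on the controller's randomness.

*Sampling.* Measure each link independently with probability $p':=L^{-2}$. Let $\mathcal U$ be the set of ceilings that are at least $x$ on the sample. It contains $U^*$.

A ceiling that $x$ exceeds on more than $2H/p'$ links survives with probability at most $\mathrm e^{-2H}$. A union bound gives
$$\mathbb E\max_{U\in\mathcal U}\#\{e:x_e>U_e\}\le 2H/p'+NK\mathrm e^{-H}\le 3H/p'.\tag{5}$$

*Choosing the tests.* Let $k:=\lceil K/L^6\rceil$. Consider a finite zero-sum game in which one player picks $U^1,\dots,U^k\in\mathcal U$ and the other picks $U\in\mathcal U$. With $V:=\min_iU^i$ taken entrywise, the first player pays $\#\{e:U_e<V_e\}$.

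Against any mixed strategy, the first player can draw $k$ independent copies of it. By symmetry, each link then contributes with probability at most $1/(k+1)$. The minimax theorem therefore gives a distribution of $V$ such that
$$\mathbb E\,\#\{e:U_e<V_e\}\le NK/k\qquad\text{for every }U\in\mathcal U.\tag{6}$$

*Sweep.* Draw $V$ from this distribution. Probe each link at level $V_e+1$, unless $V_e=\Gamma$, and measure the acknowledged links. By (5), their expected number is at most $3kH/p'=O(K^2/L^2)$. Every unmeasured link is now known to satisfy $x_e\le V_e$.

*Answering the queries.* Run the procedure of Lemma 5. To answer a query $z$, scan the links in order until a violated one is found. Measure an unmeasured link only if $V_e>z_e$. The answers are exact, so the final matching is optimal.

Suppose a link is measured during this scan but not returned. Then every level matrix with the same answer sequence is at most $z_e$ on that link. Hence $U^*_e\le z_e<V_e$. By (6), the scans make at most $NK/k+O(KL)=O(KL^6)$ measurements in expectation.

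The expected number of packets is therefore at most
$$NK+L\cdot O(K^2/L^2+KL^6)=(1+O(1/L))NK.$$

*Regret.* First run OPAL with $Q=\lfloor\kappa\rfloor$. This costs at most $(1+1/\kappa)NK$, and its output has expected shortfall $O(N/L^8)$. Then run the method above with independent randomness. Its sweep costs at most $NK$.

In its other rounds, users who are not probing play OPAL's output, except that they fall silent when their channel is probed. Each probe then adds at most 2 to the shortfall, for an expected total of $O(NK/L)$.

The sample and the acknowledged links are each measured in at most $KL$ rounds by hopping. The scans take $O(KL^7)$ expected rounds. The shortfall of OPAL's output over all these rounds contributes $O(NK/L)$. Afterwards no regret accrues. ∎

## VII. Conclusion

On steep links in a large network, a controller needs only one probe per link, even though the rates are unknown. Without a controller, the logarithmic factor sought in [1] is both necessary and sufficient. In our decentralized protocol, that factor arises at a single step: telling each user which rates to test.

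The results are asymptotic. We have not optimized the exponents, and the upper bounds as proved require networks far larger than practical ones. They also do not cover gradual success curves, where estimation noise adds its own cost. Two questions remain open within our model. Can Theorem 4 be achieved in polynomial time? Does the decentralized regret bound $O(NK\log\log R)$ hold for all horizons?

## Appendix A
## Proof of Fact 1

Give each user, independently with probability $\beta$, one link of capacity 1 on a uniformly random channel. All other links have capacity 0.

Suppose training takes at most $t$ expected rounds on every instance. Until a user tries her good link, the run equals the run without that link. She therefore tries or names it with probability at most $(t+1)/K$. Another user has a good link on the same channel with probability at most $\beta$. Hence
$$\varepsilon\ge\beta\big(1-\beta-(t+1)/K\big).$$
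Taking $\beta=\sqrt\varepsilon$ proves the first claim (let $\beta\to0$ if $\varepsilon=0$).

With $\beta=1/4$, the same argument gives expected shortfall at least $N/8$ in each of the first $\lfloor K/4\rfloor$ rounds. This proves the regret claim.

Finally, on the all-zero instance, an exact policy must try every link that it does not name. Otherwise it errs when that link alone has capacity 1. ∎

## Appendix B
## Proofs of Lemmas

### A. Proof of Lemma 1

*(a)* Fix $B$ and $j$, and let $\ell=\Theta(\sqrt K)$ be the longer side of $B$. Define matrices on $B$ by
$$G_e:=\mathbb 1(x_e\ge j),\qquad \hat G_e:=G_e\mathbb 1(e\in S)/p.$$

Apply the matrix Bernstein inequality to the entries of $G-\hat G$, with $a=1/p$ and $v=\ell/p$. Since $p\ell\gg\log K$, with probability at least $1-K^{-4}$,
$$\|G-\hat G\|=O\big(\sqrt{\ell\log K/p}\big)=O\big(\kappa^{-23.5}\sqrt{|B|\log K}\big).$$
Take a union bound over the at most $K^2$ pairs $(B,j)$.

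Every $X\in\mathcal X_{B,j}$ satisfies $\langle X,\hat G\rangle=0$. By duality of the nuclear and spectral norms,
$$\eta\,\#\{e\in B:X^j_e\ge\eta,\ x_e\ge j\}\le\langle X^j,G-\hat G\rangle\le\sqrt{Q|B|}\,\|G-\hat G\|.$$
A link with $x_e\ge\tau_e$ is counted on the left for $j=\tau_e$. Summing over $j\le Q\le\kappa$ bounds the number of such links by
$$O\big(\kappa^{1.5+12-23.5}\sqrt{\log K}\big)|B|\le\kappa^{-9}|B|/2.$$

*(b)* Fix a potential $y$ covering $S$ and a level $j\in[Q]$. Put $Y_e:=\mathbb 1(y_e<j)$ on $B$.

A nonzero row of $Y$ is determined by $u_n\in\{0,\dots,j-1\}$. So $Y$ has rank at most $Q$, and $\|Y\|_*\le\sqrt Q\,\|Y\|_F\le\sqrt{Q|B|}$. Since $y$ covers $S$, it follows that $Y\in\mathcal X_{B,j}$.

By convexity, $X':=(1-\eta)X^j+\eta Y$ also lies in $\mathcal X_{B,j}$. It satisfies
$$X'_e+\eta=(1-\eta)(X_e^j+\eta)+\eta(Y_e+\eta).$$
This is at least $(1-\eta)(X_e^j+\eta)$ on every link. On the set $E_j:=\{e:Y_e=1,\ X^j_e<\eta\}$, it is at least $\frac32(1-\eta)(X_e^j+\eta)$. Near-optimality of $X^j$ gives
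$$\eta|B|\ \ge\ f(X')-f(X^j)\ \ge\ -2\eta|B|+|E_j|\ln\tfrac32.$$
Hence $|E_j|\le8\eta|B|$.

If $\tau_e>y_e+1$, then $j:=y_e+1$ is at most $Q$ and $e\in E_j$. There are thus at most $8Q\eta|B|\le\kappa^{-9}|B|/2$ such links. ∎

### B. Proof of Lemma 2

The potential covers $F$ by the definition of $u_n$. Prices never exceed $Q$, and only held channels have positive prices. So there are at most $NQ$ price increases. The values $u_n\le Q$ never increase, so they fall at most $NQ$ times in total.

In each step, an active user either wins a channel and raises its price, or sees every channel she demands rise in price, by maximality. In the second case $u_n$ falls. The numbers of active users therefore sum to at most $2NQ$ over all steps.

These numbers never increase, because each eviction assigns an active user. Hence at most $N/Q$ users are active at the end, and they contribute at most $N$ to $|y|$. Other unassigned users contribute nothing.

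A user holding link $e$ has $y_e\le x_e+1$. Indeed, equality $y_e=x_e$ held just before she won it, its price has since risen by exactly one, and $u_n$ has not risen. Summing gives $|y|\le x(M)+2N$. ∎

### C. Proof of Lemma 3

Fix the seed. In her shadow run, user $n$ never receives an ACK for a $\Delta$-test.

Suppose her shadow record is $\omega$ and she $\Delta$-tests at least $N/2$ channels. Then some subset of the $\lambda(\omega)$ unacknowledged packets consists of $\Delta$-tests on distinct channels and has size at least $N/2$.

Once $\omega$ and the subset are fixed, so are the channels and rates of these packets. Each packet then confines one base rate to at most $\Delta R$ of its at least $R/5$ values. The base rates are independent of each other and of the seed, so this event has probability at most $(5\Delta)^{N/2}$.

By a union bound and (3), she $\Delta$-tests at least $N/2$ channels in the shadow run with probability at most $1/16+\pi_n$. Since $s_n$ is uniform and independent of that run, she $\Delta$-tests $s_n$ with probability at most $9/16+\pi_n$.

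When $h_n=\Delta$, the real and shadow runs coincide until she first $\Delta$-tests $s_n$. She fails to be alone with probability at most $1/4$. The claim follows, since $1-9/16-1/4=3/16$. ∎

### D. Proof of Lemma 4

The initialization adapts [7], [25] and repeats cycles of $7K$ rounds. In the first $6K$ rounds of a cycle, each unsettled user picks a random channel and settles there if she has no collision. Settled users stay on their home channels. In the last $K$ rounds, the unsettled users visit every channel. Everyone thereby learns whether another cycle is needed.

When $u$ users are unsettled, each settles with probability at least $(u/K)(1-1/K)^{u-1}\ge u/(\mathrm eK)$. By Jensen's inequality, the expected number $z_t$ of unsettled users satisfies $z_{t+1}\le z_t-z_t^2/(\mathrm eK)$. Thus $z_t\le\mathrm eK/t$, and each cycle is the last with probability at least $1/2$.

Next, for $t=1,\dots,K$, pair the channels $c\ne c'$ with $c+c'\equiv t\pmod K$. The occupants of each pair transmit on its smaller channel. A collision shows that both are occupied, so everyone learns the set of home channels.

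*(a)* To receive a bit, a user transmits on her home channel. The sender joins her to signal 1 and stays silent to signal 0. Greedy edge coloring splits the messages into fewer than $2D$ sets of disjoint pairs, and each set takes one round.

*(b)* Each user creates dummy words addressed to herself, so that exactly $D$ words have her address. She pads her holdings to $2D$ words with dummies addressed to $\infty$. The users then sort all words by address with Batcher's network. Each of its $O(\log^2K)$ layers is a public pattern of $O(D\log K)$ bits per user. After sorting, each user's words occupy publicly known positions, and (a) delivers them.

*(c)* In each round, a user selects at most one of her listed links, each with probability $1/(2d)$. A given link is then probed without collision with probability at least $1/(4d)$. By a Chernoff bound and a union bound, $O(d\log^2K)$ rounds supply all the required probes with probability $1-O(K^{-3})$. ∎

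### E. Proof of Lemma 5

Let $r:=N+K$, and start from the polytope $[0,\Gamma+1]^r$ of real potentials. Query its centroid $z$. If a link $e$ is returned, add the constraint $y_e\ge x_e$. Otherwise add $|y|\le|z|$. Repeat until the volume is below $(2r)^{-r}$. By Grünbaum's theorem, this takes $O(r\log(r\Gamma))=O(KL)$ queries.

Let $F$ be the set of returned links, and let $W$ be the maximum weight of a matching in $F$. By Egerváry's theorem, some $y^\circ\in[0,\Gamma]^r$ covers $F$ with $|y^\circ|=W$.

The cube $y^\circ+[0,1/(2r)]^r$ lies in the initial polytope and satisfies all the link constraints. Its volume exceeds that of the final polytope, so one of its points violates a constraint $|y|\le|z|$. This $z$ covers every link and has $|z|<W+1/2$.

Every matching therefore has weight less than $W+1/2$. Since weights are integers, $W$ is optimal. ∎
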